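# Invariance, memory, and generalization: the rules that recurrent networks can learn

Claude

*Autonomous unpublished manuscript*

## Abstract

It has long been argued that a standard neural network cannot extend a rule such as "the two letters are identical" to one-hot encoded letters it has never seen. We determine which rules wide recurrent networks can learn on words of bounded length. We first prove that every network within bounded distance of its random initialization, however it was trained, is approximately invariant under all renamings of letters outside a bounded set of exceptions. Any classification that it computes with a margin is therefore an algebraic rule. Conversely, an LSTM with all its weights trained by stochastic gradient descent learns every algebraic rule and applies it correctly to novel letters. The number of examples needed depends on neither the width nor the alphabet, and the width need only be logarithmic in the size of the alphabet. Elman's simple recurrent network, in contrast, learns exactly those algebraic rules that never compare two positions. Adding any nonzero multiple of the identity to its initial recurrent matrix removes this limitation. Our results refute the impossibility theorem for recurrent networks stated by Brugiapaglia, Liu, and Tupper, and identify a setting in which a form of it is true.

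## 1 Introduction

Suppose a listener learns that *ga ti ga* and *li na li* belong to a language, while *ga ti ti* and *li na na* do not. The listener will accept *wo fe wo* and reject *wo fe fe*. Even infants tell such patterns apart in new syllables (Marcus et al., 1999). Now give the task to a network with one input unit per syllable. The units for *wo* and *fe* are silent during training, so the weights leaving them never change. It seems that the network can know nothing about either test word.

Marcus (2001) called this *training independence*, and argued that learners need built-in operations over variables. His opponents largely agreed that generalization requires overlapping representations (McClelland and Plaut, 1999). Tupper and Shahriari (2016) and Brugiapaglia, Liu, and Tupper (2022) turned the argument into mathematics. They showed that if the data and the learner are invariant under exchanging Y and Z in the second position only, then YY and YZ receive the same rating in distribution. The latter paper establishes this invariance for feedforward networks, and states it for recurrent networks, including LSTMs.

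For recurrent networks the argument overlooks something. The untrained weights of a novel letter form a random vector, and the network uses the *same* vector wherever the letter occurs. Experiments show that random vectors can support judgements of equality (Geiger et al., 2023; Tong and Pehlevan, 2025). Boix-Adserà et al. (2024) proved that infinitely wide transformers exploit them when the last layer is trained. We ask what a finite recurrent network can learn when all its weights are trained.

Call a classification of words an *algebraic rule* if it depends only on the length of the word, on which positions hold equal letters, and on where a bounded number of exceptional letters occur. We prove three things.

1. **Networks compute only algebraic rules** (Theorem 1). This holds simultaneously for all parameters within bounded distance of the initialization, in a norm that permits feature learning. Nothing is assumed about the optimizer or the data. In particular, the data need not have any symmetry.
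2. **Simple recurrent networks cannot compare positions** (Theorem 2). In the same range of parameters, they give YY and YZ nearly equal ratings.
3. **LSTMs learn all algebraic rules** (Theorems 3 and 4). So do simple recurrent networks whose units start with a connection to themselves.

Section 2 sets up the framework and proves these results. Section 3 combines them into a classification, applies it to identity effects, and locates the error in the earlier theorem. A random matrix estimate is proved in the Appendix.

## 2 Main results

Fix a maximal length $T$ and a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Let $W$ be the set of words of lengths $1,\dots,T$. A data set $D$ is a finite list of words labelled $0$ or $1$. A letter is *familiar* if it occurs in $D$, and *novel* otherwise. A *renaming* is a permutation $\tau$ of $\Sigma$, applied to every letter of a word. It *fixes* $E\subseteq\Sigma$ if it fixes each letter of $E$.

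The *$E$-template* of a word is obtained by replacing its distinct letters outside $E$ with variables $X_1,X_2,\dots$, in order of first appearance. The word is an *instance* of this template. Two words have the same $E$-template exactly when they differ by a renaming that fixes $E$. For a template $p$, let $p^\circ$ be the template in which every variable position of $p$ has its own variable. For example, the $\{\mathsf A\}$-template of $\mathsf{YAY}$ is $p=X_1\mathsf AX_1$, and $p^\circ=X_1\mathsf AX_2$.

A function $r\colon W\to\{0,1\}$ is an *algebraic rule with exceptions $E$* if $r(w)$ depends only on the $E$-template $p$ of $w$. It is *comparison-free* if $r(w)$ depends only on $p^\circ$. Algebraic rules correspond to the template tasks of Boix-Adserà et al. (2024), and to the finitely supported predicates of Gabbay and Pitts (2002).

### 2.1 Networks and training

Our networks have $n$ units, each with $m$ gates. Letters are one-hot encoded, so a letter $x$ enters through its column $C_x\in\mathbb R^{mn}$ of the input matrix $C$. On the word $x_1x_2\cdots$ the network computes
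$$
z_t=Uh_{t-1}+C_{x_t}+b,\qquad h_{t,i}=F_t(z_{1,i},\dots,z_{t,i}),\qquad h_0=0. \tag{1}
$$
Here $z_{t,i}\in\mathbb R^m$ collects the gate inputs of unit $i$. The functions $F_t\colon\mathbb R^{mt}\to[-1,1]$ describe the *cell*, and are smooth and Lipschitz. We have three examples in mind.

- The *simple* cell of Elman (1990) has $m=1$ and $h_t=\tanh z_t$.
- The *self-connected* cell has $h_t=\tanh(\lambda h_{t-1}+z_t)$ for a fixed $\lambda\ne0$. This is a simple network with recurrent matrix $U+\lambda I$.
- The *LSTM* (Hochreiter and Schmidhuber, 1997), in its usual form with a forget gate, has $m=4$. With $\operatorname{sig}$ the logistic function and $c_0=0$,
$$
c_t=\operatorname{sig}(z^3_t)\,c_{t-1}+\operatorname{sig}(z^2_t)\tanh z^1_t,\qquad h_t=\operatorname{sig}(z^4_t)\tanh c_t .
$$

Write $\theta=(U,C,b)$, and $\varphi_\theta(w)=h_t/\sqrt n$ for a word of length $t$. The Euclidean norm $|\varphi_\theta(w)|$ is at most $1$. The output weights are $\alpha/\sqrt n$, with $\alpha\in\mathbb R^n$. The *score* and the *rating* of a word are
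$$
f(w)=\alpha\cdot\varphi_\theta(w),\qquad L(D,w)=\operatorname{sig}(f(w)).
$$

We initialize $\alpha_0=0$. The entries of $U_0$, $C_0$, $b_0$ are independent centred Gaussians with positive variances $\sigma_U^2/n$, $\sigma_C^2$, $\sigma_b^2$. Changes in $\theta$ are measured by
$$
\|\theta\|^2=\|U\|_F^2+\frac{\|C\|_F^2+|b|^2}{n}.
$$
A change of order one in this norm can alter every hidden activation by order one.

Stochastic gradient descent (SGD) is applied to the cross-entropy loss, averaged over a batch. Each epoch splits the data into batches, in any manner independent of the initialization. The step size is $\eta\in(0,1]$ for $\alpha$, at most $\gamma$ for $U$, and at most $n\gamma$ for $C$ and $b$. This covers two common choices. One is the single step size $\eta/n$ for all weights and biases, for which we may take $\gamma=\eta/n$. The other is the feature-learning scaling of Yang and Hu (2021), in which the bounds are attained and $\gamma$ does not depend on $n$.

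A learner is *blind to novel letters* if it leaves their columns unchanged and computes the other parameters without using those columns. This is training independence, and SGD has this property.

Constants may depend on $T$, the cell, the variances, and quantities named in a statement. **They never depend on $n$, $\Sigma$, or $D$.** An event holds *with high probability* (w.h.p.) if, for some constant $K$, its probability is at least $1-e^{-n/K}$ whenever $n\ge K\log|\Sigma|$.

We use two standard facts about a Gaussian vector with covariance at most $s^2I$ (Ledoux, 2001). A $1$-Lipschitz function of it deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2/(2s^2)}$. The $\delta$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-\delta^2/(2s^2)}$. We also fix a constant $R_0$ such that each of the bounds
$$
\|U_0\|_{\rm op}\le R_0,\qquad |b_0|\le R_0\sqrt n,\qquad |C_{0,x}|\le R_0\sqrt n\quad(x\in\Sigma) \tag{2}
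$$
fails with probability at most $e^{-2n}$. Thus they all hold w.h.p.

The vector $\varphi_\theta(w)$ is a function $\varphi(U;u_1,\dots,u_t)$ of $U$ and the inputs $u_s=C_{x_s}+b$.

**Lemma 1.** *For every $R$ there is a constant $\Lambda$ such that, if $\|U\|_{\rm op},\|U'\|_{\rm op}\le R$, then*
$$
|\varphi(U;u)-\varphi(U';u')|\le\Lambda\Big(\|U-U'\|_{\rm op}+\max_s\frac{|u_s-u'_s|}{\sqrt n}\Big).
$$
*In particular, $|\varphi_\theta(w)-\varphi_{\theta'}(w)|\le2\Lambda\|\theta-\theta'\|$.*

*Proof.* We have $|h_t-h'_t|\le\operatorname{Lip}(F_t)\sum_{s\le t}|z_s-z'_s|$ and
$$
|z_s-z'_s|\le R|h_{s-1}-h'_{s-1}|+\sqrt n\,\|U-U'\|_{\rm op}+|u_s-u'_s| .
$$
The claim follows by induction on $t$. ∎

We can run the network on a template $p$ by giving its variables independent columns with law $\mathcal N(0,\sigma_C^2I)$. Let $\varphi_\theta(p)$ be the resulting random vector and $\mu_\theta(p)$ its mean. For fixed $\alpha$ and $\theta$ with $\|U\|_{\rm op}\le R$, Lemma 1 and Gaussian concentration give
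$$
\Pr\big(|\alpha\cdot\varphi_\theta(p)-\alpha\cdot\mu_\theta(p)|>\delta|\alpha|\big)\le2e^{-cn\delta^2},\qquad c=\frac1{2\sigma_C^2\Lambda^2}. \tag{3}
$$

### 2.2 Rules and exceptions

Our first result gives an invariance of each individual network, rather than an invariance in distribution.

**Theorem 1 (Rule plus exceptions).** *For all $M,\varepsilon>0$ there is a constant $K$ with the following properties.*

*(a) W.h.p., for every $\theta$ with $\|\theta-\theta_0\|\le M$ and every $\alpha$, there is a set $E$ of at most $K$ letters such that*
$$
|f(\tau w)-f(w)|\le\varepsilon|\alpha|
$$
*for all $w\in W$ and all renamings $\tau$ that fix $E$.*

*(b) Fix a data set and a learner that is blind to novel letters. W.h.p., if its output satisfies $\|\theta-\theta_0\|\le M$, then $E$ can be chosen to consist of familiar letters.*

The network has of order $n^2$ parameters, but the ball contains only $e^{O(n)}$ essentially different functions of the columns. Each independent exception has probability $e^{-\Omega(n)}$, so only boundedly many can occur.

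*Proof.* Put $\delta=\varepsilon/12$ and $R=R_0+M$. By scaling we may take $|\alpha|=1$.

*Step 1: a small net.* Condition on $U_0$, with $\|U_0\|_{\rm op}\le R_0$. Consider all functions
$$
g(\xi_1,\dots,\xi_j)=\alpha\cdot\varphi(U;v_1+\xi_{\iota(1)},\dots,v_t+\xi_{\iota(t)}),\qquad \xi_0=0, \tag{4}
$$
where $1\le j\le t\le T$, the map $\iota$ takes values in $\{0,\dots,j\}$, and
$$
|\alpha|\le1,\qquad \|U-U_0\|_F\le M,\qquad |v_s|\le2R\sqrt n .
$$
There are boundedly many choices of $(t,j,\iota)$. The ranges of $\alpha$ and $v_s/\sqrt n$ can be covered by $e^{O(n)}$ balls of any fixed radius.

The same is true of $U-U_0$ in *operator* norm. Truncating its singular value decomposition after $l$ terms leaves an error of at most $M/\sqrt l$. Each remaining term is the outer product of two vectors of norms at most $M$ and $1$, and these vectors can be covered as before.

By Lemma 1, the class (4) therefore contains a $\delta$-net in the supremum norm with at most $e^{Hn}$ elements, for a constant $H$. The net does not depend on $C_0$.

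*Step 2: one template.* Call a tuple of distinct letters *bad* for $g$ if
$$
|g(C_{0,x_1},\dots,C_{0,x_j})-\mathbb Eg|>\delta .
$$
As in (3), this has probability at most $2e^{-cn\delta^2}$. Disjoint tuples are independent. Let $J=\lceil2(H+1)/(c\delta^2)\rceil$. The probability that some element of the net has $J$ pairwise disjoint bad tuples is at most
$$
e^{Hn}\big(2|\Sigma|^Te^{-cn\delta^2}\big)^J\le e^{-n},
$$
provided $cn\delta^2\ge2\log(2|\Sigma|^T)$. Assume from now on that this does not happen and that (2) holds. For each $g$ in the net, a maximal disjoint family of bad tuples has at most $TJ$ letters, and every bad tuple contains one of them.

Now fix $\theta$, $\alpha$, and a template $p$ with at least one variable. Its score has the form (4), with $v_s=b$ at variables and $v_s=b+C_x$ at a letter $x$. Choose an element $g$ of the net within $\delta$ of it. Let $E(p)$ consist of the at most $TJ$ letters just found for $g$, together with all letters satisfying $|C_x-C_{0,x}|>\delta\sqrt n/\Lambda$. There are at most $(M\Lambda/\delta)^2$ of the latter.

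If $w$ is an instance of $p$ whose substituted letters avoid $E(p)$, then
$$
|f(w)-\alpha\cdot\mu_\theta(p)|\le4\delta. \tag{5}
$$
Indeed, each of the following four operations changes the value by at most $\delta$: resetting the substituted columns to their initial values, passing to $g$, passing to $\mathbb Eg$, and passing to $\alpha\cdot\mu_\theta(p)$. For a template without variables, (5) is trivial and we put $E(p)=\emptyset$.

*Step 3: all templates.* Let $E_0=\emptyset$. Let $E_{l+1}$ be the union of $E_l$ and the sets $E(p)$ over all $E_l$-templates $p$. The size of $E=E_T$ is bounded by a constant $K$.

If all letters of $w$ lie in $E$, put $l=T$. Otherwise at most $T-1$ of them do, so one of the $T$ disjoint sets $E_{l+1}\setminus E_l$ contains no letter of $w$. Take the least such $l$. In both cases (5) holds for the $E_l$-template $p$ of $w$.

If $\tau$ fixes $E$, then $w$ and $\tau w$ have the same $l$ and the same $p$. Hence $|f(\tau w)-f(w)|\le8\delta$, which proves (a).

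*Step 4: familiar letters.* Add $K+T$ further novel letters to the alphabet, with fresh Gaussian columns. This changes $\log|\Sigma|$ by at most a constant factor. Let $E$ be the set given by Step 3 for the enlarged alphabet, and let $E'$ be its familiar part.

Condition on everything except the novel columns. By blindness, (3), and a union bound, w.h.p. every score is within $\delta$ of its conditional mean. That mean is unchanged when novel letters are permuted among themselves. Such a permutation therefore changes any score by at most $2\delta$.

Let $\tau$ fix $E'$. At least $T$ novel letters lie outside $E$. We can thus rename the novel letters of $w$, and separately those of $\tau w$, to novel letters outside $E$. The two resulting words have the same $E$-template. Therefore $|f(\tau w)-f(w)|\le2\delta+8\delta+2\delta=\varepsilon$. ∎

The balance between concentration and covering numbers in Step 2 is in the spirit of Bubeck and Sellke (2021). The use of maximal disjoint families follows the sunflower argument of Erdős and Rado (1960).

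Theorem 1 involves no linearization of the network. It applies after any fixed number of SGD steps, for *any* fixed $\gamma$ and any data, because each step moves $\alpha$ by at most $\eta$ and $\theta$ by at most $2\Lambda\gamma|\alpha|$. The architecture entered the proof only through Lemma 1 and the bound $|\varphi|\le1$.

### 2.3 Simple recurrent networks

Theorem 1 renames a letter in all positions at once, which preserves identity effects. The simple cell has a much larger invariance: each position can be renamed separately.

**Lemma 2.** *Consider the simple cell. For every $R$ there is a constant $A$ such that, w.h.p., for all $\theta$ with $\|U\|_{\rm op}\le R$ and all templates $p$,*
$$
|\mu_\theta(p)-\mu_\theta(p^\circ)|\le\frac{A\,(1+\|U-U_0\|_F)}{\sqrt n}.
$$

*Proof.* We may assume $R\ge\max(1,R_0)$. Let $|\alpha|=1$ and $g(u)=\alpha\cdot\varphi(U;u_1,\dots,u_t)$. Under $p$ and $p^\circ$, the input $u$ is Gaussian with the same mean. The covariances differ only in blocks $(j,s)$ with $j\ne s$, and each such difference is $0$ or $\sigma_C^2I$.

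By Gaussian interpolation, the difference of the two means of $g$ is one half of this covariance difference contracted with an average of the Hessian of $g$. Its absolute value is thus at most
$$
\sigma_C^2\sum_{j<s}\ \sup_u\Big|\sum_{i=1}^n\frac{\partial^2g}{\partial u_{j,i}\,\partial u_{s,i}}\Big|. \tag{6}
$$

Put $S_l=\operatorname{diag}(\tanh'z_l)$. The Jacobian of $z_l$ with respect to $u_s$ is
$$
J_{l,s}=US_{l-1}\cdots US_s,\qquad J_{s,s}=I .
$$
Let $d_l$ be the entrywise product of $\tanh''z_l$ and the gradient of $g$ with respect to $h_l$. Then $|d_l|\le R^T/\sqrt n$. Differentiating (1) twice gives
$$
\sum_i\frac{\partial^2g}{\partial u_{j,i}\,\partial u_{s,i}}=\sum_{l=s}^t\operatorname{tr}\big(\operatorname{diag}(d_l)\,J_{l,s}J_{l,j}^\top\big).
$$
Each product contains $l-s$ factors $U$ and a strictly larger number $l-j$ of factors $U^\top$. After merging adjacent diagonal matrices, Lemma 3 in the Appendix bounds each trace by a constant times $|d_l|(1+\|U-U_0\|_F)$. That lemma is uniform over the diagonal matrices, so their dependence on $U$ and $u$ does not matter. Insert the bound in (6) and take the supremum over $\alpha$. ∎

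**Theorem 2 (Rating impossibility for simple recurrent networks).** *Consider the simple cell.*

*(a) In Theorem 1(a), the set $E$ can be chosen so that $|f(w)-f(w')|\le\varepsilon|\alpha|$ whenever $w$ and $w'$ have the same length and have the same letters of $E$ in the same positions.*

*(b) For every $R$ there is a constant $K$ with the following property. Let $n\ge K\log|\Sigma|$ and $s\ge1$. Fix a data set and a learner that is blind to novel letters. Let $w,w'$ have the same length and differ only at positions where both hold novel letters. With probability at least $1-4e^{-s^2}-e^{-n/K}$, if the trained matrix satisfies $\|U\|_{\rm op}\le R$, then*
$$
|f(w)-f(w')|\le\frac{K|\alpha|\,(s+\|U-U_0\|_F)}{\sqrt n}.
$$

*Proof.* For (a), Step 3 above assigns the same $l$ to both words, and their $E_l$-templates $p,q$ satisfy $p^\circ=q^\circ$. By (5) and Lemma 2, the scores differ by at most $(8\delta+2A(1+M)/\sqrt n)|\alpha|$. This is at most $\varepsilon|\alpha|$ once $n$ exceeds a constant.

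For (b), let $p,q$ be the templates of $w,w'$ with respect to the familiar letters. Again $p^\circ=q^\circ$. Condition on everything except the novel columns and apply (3) to both words with $\delta=s/\sqrt{cn}$. Then apply Lemma 2. ∎

### 2.4 Cells with memory

In a simple network with random weights, what a unit has seen is spread over all $n$ units at the next step. The unit retains almost nothing to compare with the next letter. We now consider cells that retain something.

**Definition.** A cell *has memory* if there is $\nu\in\mathbb R^m$ such that, for each $t\le T$, the limit
$$
\lim_{\rho\to\infty}F_t(v_1+\rho\nu,\dots,v_t+\rho\nu)=F_t^*(v_1^1,\dots,v_t^1)
$$
exists and depends only on the first gate. We require that $F_t^*$ be smooth with bounded derivatives, and that $\partial_1\cdots\partial_tF_t^*$ be integrable on $\mathbb R^t$ and not identically zero.

The LSTM has memory. With $\nu=(0,1,1,1)$ we get $F_t^*(v)=\tanh(\sum_s\tanh v_s)$. The mixed derivative is
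$$
\tanh^{(t)}\Big(\sum_s\tanh v_s\Big)\prod_s\operatorname{sech}^2v_s .
$$
It is integrable, and it is nonzero because $\tanh$ is not a polynomial on any interval.

The self-connected cell has memory with $\nu=0$. Here
$$
\partial_1F_t=\lambda^{t-1}\prod_s\operatorname{sech}^2(\lambda h_{s-1}+v_s).
$$
This function and each of its derivatives are $O(e^{-2\sum|v_s|})$. The mixed derivative is therefore integrable. It is nonzero, since integrating it from $-\infty$ in $v_2,\dots,v_t$ recovers $\partial_1F_t$.

**Theorem 3 (Independence of templates).** *Let $E$ be a fixed set of at most $k$ letters. For a cell with memory, let $\mathcal P$ be the set of all templates of lengths $1,\dots,T$ with letters in $E$. For the simple cell, let $\mathcal P$ contain only those with no repeated variable. There is a constant $\kappa_0>0$, depending on $k$, such that w.h.p.*
$$
\Big|\sum_{p\in\mathcal P}a_p\,\mu_{\theta_0}(p)\Big|\ge\kappa_0|a|\qquad\text{for all }a\in\mathbb R^{\mathcal P}.
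$$

*Proof. Step 1: the limiting unit.* Work over a countably infinite alphabet containing $E$. Let $B\sim\mathcal N(0,\sigma_b^2I_m)$ and $C(x)\sim\mathcal N(0,\sigma_C^2I_m)$ be independent. Let $G$ be a centred Gaussian process in $\mathbb R^m$, indexed by words and independent of these, with $G(\emptyset)=0$. Its covariance is defined by induction on length, together with random variables $H(w)$:
$$
\begin{gathered}
H(w)=F_t(Z_1,\dots,Z_t),\qquad Z_s=B+C(x_s)+G(w_{<s}),\\
\operatorname{Cov}(G(w),G(w'))=\sigma_U^2\,\mathbb E[H(w)H(w')]\,I_m .
\end{gathered}
$$
Here $w=x_1\cdots x_t$ and $w_{<s}=x_1\cdots x_{s-1}$. The joint law is invariant under renamings.

Theorem 5.4 of Yang (2019), applied to the computation (1), states that for fixed words
$$
\varphi_{\theta_0}(w)\cdot\varphi_{\theta_0}(w')\longrightarrow\mathbb E[H(w)H(w')] \tag{7}
$$
almost surely as $n\to\infty$. Besides Gaussian initialization, it requires only a growth bound on the nonlinearities, and ours are bounded.

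*Step 2: averaging over instances.* Call two words *disjoint* if they share no letter outside $E$. For disjoint words with $E$-templates $p,q$, the right side of (7) is a number $\Gamma(p,q)$ depending only on the templates.

Let $w_1,w_2,\dots$ be pairwise disjoint instances of $p$. The variables $H(w_j)$ have equal norms and equal pairwise inner products, so their averages converge in $L^2$. Call the limit $\bar H(p)$. Any word $w'$, with template $q$, is disjoint from all but finitely many $w_j$. Hence
$$
\mathbb E[\bar H(p)H(w')]=\mathbb E[\bar H(p)\bar H(q)]=\Gamma(p,q),
$$
and the limit does not depend on the chosen instances.

Define $\bar G(p)$ in the same way, with $\bar G(\emptyset)=0$. Put $\tilde G(w)=G(w)-\bar G(p)$ for an instance $w$ of $p$. The covariance formula shows that $\tilde G(w)$ is uncorrelated with every $\bar G(q)$, and with $\tilde G(w')$ when $w,w'$ are disjoint. All these variables are jointly Gaussian.

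Set $\beta(q)=B+\bar G(q)$. For an instance $w$ of $p$, split $Z_s=v_s+\zeta_s$, where
$$
v_s=\beta(p_{<s})+\mathbf 1_{x_s\in E}\,C(x_s),\qquad \zeta_s=\tilde G(w_{<s})+\mathbf 1_{x_s\notin E}\,C(x_s).
$$
The vector $v$ depends only on $p$. The vector $\zeta$ is centred Gaussian, with a covariance of the form $Q_p\otimes I_m$. Along disjoint instances the vectors $\zeta$ are independent, identically distributed, and independent of $v$. The law of large numbers gives
$$
\bar H(p)=\Phi_p(v_1,\dots,v_t),\qquad \Phi_p(v)=\mathbb E_\zeta F_t(v+\zeta). \tag{8}
$$

*Step 3: $\Gamma$ is positive definite on $\mathcal P$.* We show by induction on $t$ that the variables $\bar H(p)$, for $p\in\mathcal P$ of length at most $t$, are linearly independent. Note that $\mathcal P$ is closed under taking nonempty prefixes. Suppose $\sum_{|p|\le t}a_p\bar H(p)=0$.

By the inductive hypothesis, the vectors $\bar G(q)$ with $q\in\mathcal P$ and $|q|<t$ have a nonsingular joint covariance. So these $\beta(q)$, together with $\beta(\emptyset)$ and the $C(e)$ for $e\in E$, have an everywhere positive joint density. By (8) and continuity, the relation holds identically when these vectors are regarded as free variables.

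Fix a prefix $q$ of length $t-1$, empty if $t=1$. The variable $\beta(q)$ occurs only in the terms for its extensions $qe$ by a letter and $qX$ by a variable. Absorb the columns at earlier positions into the free variables $\beta(q_{<s})$. We find that, for all $v_s,d_e\in\mathbb R^m$,
$$
\sum_{e\in E}a_{qe}\Phi_{qe}(v_1,\dots,v_{t-1},v_t+d_e)+\sum_Xa_{qX}\Phi_{qX}(v_1,\dots,v_t) \tag{9}
$$
does not depend on $v_t$.

Suppose the cell has memory. Shift every $v_s$ by $\rho\nu$ and let $\rho\to\infty$. By dominated convergence, the same statement holds with $F_t^*$ in place of $F_t$ and with scalar $v_s,d_e$. Apply $\partial_1\cdots\partial_t$ and take the Fourier transform. The transform of $\partial_1\cdots\partial_tF_t^*$ is a common factor, and it is nonzero on an open set. On that set, and so everywhere by analyticity,
$$
\sum_{e\in E}a_{qe}\exp\big(i\omega_td_e-\tfrac12\omega^\top Q_{qe}\omega\big)+\sum_Xa_{qX}\exp\big(-\tfrac12\omega^\top Q_{qX}\omega\big)=0. \tag{10}
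$$
Differentiating in $d_e$ gives $a_{qe}=0$.

For $s<t$, the $(s,t)$ entry of $Q_{qX}$ is $\sigma_C^2\mathbf 1_{q_s=X}$ plus a contribution from $\tilde G$ that depends only on $q$. As $X$ ranges over the variables of $q$ and one new variable, the matrices $Q_{qX}$ are therefore distinct. Choose $\omega$ at which their quadratic forms take distinct values. Along the line through $\omega$, the remaining exponentials in (10) are linearly independent. Hence $a_{qX}=0$.

For the simple cell, (9) involves only $v_t$ and the $d_e$, and the second sum has a single term. Differentiate and take the Fourier transform in $v_t$ alone, using the integrability of $\tanh'$. This gives the one-dimensional version of (10), and again all its coefficients vanish.

Thus $a_p=0$ for all $p$ of length $t$. The other coefficients vanish by the inductive hypothesis.

*Step 4: finite width.* The vectors $\mu_{\theta_0}(p)$ depend only on $\theta_E=(U_0,b_0,(C_{0,e})_{e\in E})$, whose law does not involve $\Sigma$. For disjoint instances $w,w'$ of $p,q$,
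$$
\mu_{\theta_0}(p)\cdot\mu_{\theta_0}(q)=\mathbb E\big[\varphi_{\theta_0}(w)\cdot\varphi_{\theta_0}(w')\mid\theta_E\big].
$$
By (7) and boundedness, this converges to $\Gamma(p,q)$ in $L^1$.

Choose $\kappa_0>0$ with $4\kappa_0^2$ below the least eigenvalue of $\Gamma$. For large $n$, with probability at least $1/2$, we have $\|U_0\|_{\rm op}\le R_0$ and the asserted inequality holds with $2\kappa_0$. In our norm, $\theta_E$ has covariance at most a constant times $I/n$. So for any fixed $\delta>0$, w.h.p. it lies within $\delta$ of this event. For $\delta$ small enough, Lemma 1 then gives the inequality with $\kappa_0$. ∎

### 2.5 Gradient-based training

We can now show that SGD finds the rule.

**Theorem 4 (Learning every algebraic rule).** *Let $r$ be an algebraic rule with a set $E_r$ of at most $k$ exceptions. Assume that the cell has memory, or that it is simple and $r$ is comparison-free. There is a constant $K$, depending on $k$ and $\eta$, with the following property.*

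*Let $D$ be any list of $N$ words labelled by $r$, and let*
$$
0<\varepsilon\le\frac1{KN},\qquad \gamma\le\frac1{K\log^2(1/\varepsilon)} .
$$
*Run SGD until, at the end of an epoch, all training ratings are within $\varepsilon$ of their labels. If $n\ge K\log|\Sigma|$, then with probability at least $1-e^{-n/K}$:*

1. *training stops within $\lceil\varepsilon^{-3}\rceil$ epochs;*
2. *there is a set $E\supseteq E_r$ of at most $K$ letters, with $E\setminus E_r$ familiar, such that for every training word $w$ and every renaming $\tau$ that fixes $E$,*
$$
|L(D,\tau w)-r(\tau w)|\le\sqrt\varepsilon .
$$

*Proof.* Write $y(w)=2r(w)-1$. Take $\Lambda$ from Lemma 1 with $R=R_0+1$.

*Step 1: a margin on all words.* Apply Theorem 3 to $E_r$, and put $\kappa=\kappa_0/(4\sqrt{|\mathcal P|})$. There is a vector $\alpha^*$, depending only on $\theta_{E_r}$, with
$$
|\alpha^*|\le1,\qquad \alpha^*\cdot\mu_{\theta_0}(p)=4\kappa\,y(p)\quad(p\in\mathcal P).
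$$
Here $y(p)$ is the common value on instances of $p$, or $1$ if $p$ has no instance in $W$.

By (3) and a union bound, w.h.p. $\alpha^*\cdot\varphi_{\theta_0}(w)$ is within $\kappa$ of $\alpha^*\cdot\mu_{\theta_0}(p)$ for every word $w$ and its $E_r$-template $p$. For the simple cell, passing from $p$ to $p^\circ$ costs at most another $\kappa$, by Lemma 2. Put $\delta_0=\min\{1/2,\kappa/(2\Lambda)\}$. Lemma 1 now gives
$$
y(w)\,\alpha^*\cdot\varphi_\theta(w)\ge\kappa\qquad\text{for all }w\in W\text{ and }\|\theta-\theta_0\|\le\delta_0. \tag{11}
$$

*Step 2: the iterates stay in this ball.* We adapt the perceptron argument of Novikoff (1962), as Ji and Telgarsky (2020) did for shallow networks. Ignore the stopping rule for now and run $\lceil\varepsilon^{-3}\rceil$ epochs. This takes at most $\varepsilon^{-4}$ steps. Put $\rho=4\log(1/\varepsilon)/\kappa$, which is at least $1$ for $K$ large.

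At step $j$, let $m_w=y(w)f(w)$ and $g_w=1/(1+e^{m_w})$. Thus $g_w$ is the error in the rating of $w$. Write $\langle\cdot\rangle$ for the batch average, and $\bar g_j=\langle g_w\rangle$. Then
$$
\alpha_{j+1}=\alpha_j+\eta\,\langle g_w\,y(w)\,\varphi_{\theta_j}(w)\rangle .
$$
If $\|\theta_j-\theta_0\|\le\delta_0$, then (11), Lemma 1, and $\eta^2\bar g_j^2\le\eta\bar g_j$ give
$$
\begin{aligned}
\alpha^*\cdot\alpha_{j+1}&\ge\alpha^*\cdot\alpha_j+\eta\kappa\bar g_j,\\
|\alpha_{j+1}-\rho\alpha^*|^2&\le|\alpha_j-\rho\alpha^*|^2+2\eta\,\big\langle g_w(m_w-\rho\kappa+\tfrac12)\big\rangle,\\
\|\theta_{j+1}-\theta_j\|&\le2\Lambda\gamma|\alpha_j|\,\bar g_j .
\end{aligned}
$$
Since $0\le g_w\le e^{-m_w}$ and $\sup_xe^{-x}(x-a)=e^{-a-1}$, the average in the second line is at most $e^{-\rho\kappa}=\varepsilon^4$.

Suppose $\theta_0,\dots,\theta_{j-1}$ lie in the ball. Summing the second inequality gives $|\alpha_i-\rho\alpha^*|^2\le\rho^2+2$ for $i\le j$. Together with the other two, this yields
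$$
|\alpha_j|\le3\rho,\qquad \sum_{i<j}\bar g_i\le\frac{3\rho}{\eta\kappa},\qquad \|\theta_j-\theta_0\|\le\frac{18\Lambda\gamma\rho^2}{\eta\kappa}. \tag{12}
$$
For $K$ large the last bound is at most $\delta_0$. By induction, (12) holds throughout.

*Step 3: training stops.* In some epoch the sum $S$ of the $\bar g_j$ is at most $3\rho\varepsilon^3/(\eta\kappa)$. When a word is visited in that epoch, its error is at most $NS$. By the end of the epoch its score has changed by at most
$$
(\eta+36\Lambda^2\rho^2\gamma)S\le2S .
$$
The logistic function is $\frac14$-Lipschitz. So at the end of the epoch every error is at most
$$
2NS\le\frac{6\rho\varepsilon^2}{\eta\kappa}\le\varepsilon,
$$
again for $K$ large.

*Step 4: generalization.* When training stops, every training word satisfies
$$
y(w)f(w)\ge\log\frac{1-\varepsilon}\varepsilon\ge\tfrac34\log(1/\varepsilon),
$$
and $|\alpha|\le12\log(1/\varepsilon)/\kappa$. Apply Theorem 1(b) with $M=1$ and tolerance $\kappa/48$, and add $E_r$ to the resulting set. A renaming $\tau$ that fixes this set preserves $r$ and changes scores by at most $\frac14\log(1/\varepsilon)$. Hence $y(\tau w)f(\tau w)\ge\frac12\log(1/\varepsilon)$, and the error in the rating is at most $\sqrt\varepsilon$. ∎

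## 3 Application to Identity Effects

### 3.1 Which rules can be learned

Say that a network *realizes* $r\colon W\to\{0,1\}$ *at cost $M$* if $\|\theta-\theta_0\|\le M$, $|\alpha|\le M$, and $(2r(w)-1)f(w)\ge1$ for all $w\in W$.

**Corollary.** *Consider an LSTM, a self-connected network, or any other cell with memory.*

*(a) W.h.p., every function realized at cost $M$ is an algebraic rule with at most $K(M)$ exceptions.*

*(b) For every algebraic rule with $k$ exceptions there is a data set on which SGD, with $\gamma$ below a positive constant, w.h.p. produces a network that realizes the rule. The size of the data set, the number of steps, and the cost are bounded independently of $n$ and $\Sigma$.*

*For the simple cell, both statements hold with "comparison-free algebraic rule" in place of "algebraic rule".*

*Proof.* For (a), use Theorem 1(a) or Theorem 2(a) with $\varepsilon=1/M$. Scores that differ by at most $1$ cannot belong to words with different labels.

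For (b), take $K$ from Theorem 4. Let $D$ contain all words over $K+T$ letters including $E_r$, or all of $W$ if the alphabet is smaller. Every word in $W$ is then the image of a training word under a renaming that fixes $E$. Apply Theorem 4 with a small constant $\varepsilon$, and bound the cost by (12). ∎

The logarithmic width cannot be improved. Given $\delta>0$, if $\log|\Sigma|$ is a sufficiently large multiple of $n$, then two of the columns of norm $O(\sqrt n)$ lie within $\delta\sqrt n$ of each other. By Lemma 1, a network of bounded cost cannot then realize even the two-letter identity effect.

### 3.2 Generalization to novel letters

Exhaustive data are not needed. Suppose $D$ contains $K+1$ instances of a template, no two sharing a letter outside $E_r$. One of them avoids $E\setminus E_r$. By Theorem 4, every instance that substitutes letters outside $E$ is rated correctly, including all instances that substitute novel letters. The rest of $D$ may be any correctly labelled words, with arbitrarily skewed frequencies.

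For example, train an LSTM on $K+1$ good words $\mathsf{AA},\mathsf{BB},\dots$ and $K+1$ bad words $\mathsf{AB},\mathsf{CD},\dots$. W.h.p., for *all* distinct novel letters $\mathsf Y,\mathsf Z$ at once,
$$
L(D,\mathsf{YY})\ge1-\sqrt\varepsilon,\qquad L(D,\mathsf{YZ})\le\sqrt\varepsilon .
$$
The same reasoning covers the syllable patterns of our opening paragraph, reduplication, palindromes, and bans on repeated letters, with or without irregular items.

Compare the simple network trained with the single step size $\eta/n$, on any data whatever. Since $m_wg_w\le1/e$, each step increases $|\alpha|^2$ by at most $2$. So after $j$ steps $|\alpha_j|\le\sqrt{2j}$, and $\|\theta_j-\theta_0\|=O(j^{3/2}/n)$ as long as this stays below $1$. Theorem 2(b) shows that for any $j$ up to a small constant times $n^{2/3}$, the ratings of $\mathsf{YY}$ and $\mathsf{YZ}$ differ by $O(n^{-1/6})$ in probability.

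The same network started from $U_0+\lambda I$ learns the rule in a bounded number of steps. Since $\|\lambda I\|_F=|\lambda|\sqrt n$, this also shows that $\sqrt n$ is the correct scale for $\|U-U_0\|_F$ in Theorem 2(b).

### 3.3 The earlier impossibility theorem

Theorem 5 of Brugiapaglia et al. (2022) concerns models $f(B,Cu,Cv)$ trained by SGD, with independent initializations of $B$ and $C$. For one-hot letters, Gaussian $C_0$, and data without $\mathsf Y$ or $\mathsf Z$, it asserts that $L(D,\mathsf{YY})$ and $L(D,\mathsf{YZ})$ have the same distribution.

One step of training gives a counterexample satisfying all its hypotheses. Take an LSTM and $D=\{(\mathsf{AA},1),(\mathsf{BC},0)\}$. After one full-batch step,
$$
\theta_1=\theta_0,\qquad \alpha_1=\frac\eta4\big(\varphi_{\theta_0}(\mathsf{AA})-\varphi_{\theta_0}(\mathsf{BC})\big).
$$
By (7), the scores of $\mathsf{YY}$ and $\mathsf{YZ}$ converge to constants whose difference is
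$$
\frac\eta4\,\mathbb E\big[(\bar H(X_1X_1)-\bar H(X_1X_2))^2\big].
$$
This is positive by Step 3 of the proof of Theorem 3. The two ratings therefore have different distributions for all large $n$.

The earlier proof uses the fact that $C$ and $C\mathcal T_2$ have the same law, where $\mathcal T_2$ exchanges $\mathsf Y$ and $\mathsf Z$. It then treats $(Cu,Cv)$ and $(Cu,C\mathcal T_2v)$ as having the same *joint* law. When $u=v=\mathsf Y$, the first pair has equal components and the second has independent ones. The theorems of that paper on feedforward networks are not affected.

## 4 Conclusion

Let us return to *wo fe wo*. The weights for these syllables are indeed never trained, but this does not prevent generalization. In Theorem 1(b), training independence is what guarantees that novel letters are never exceptions. With shared random input weights and units that retain their own past, a network behaves as if it had variables. The result resembles the rule with listed exceptions proposed for language by Pinker (1999), although neither part was built in. Mitchell and Bowers (2021) obtained one-hot generalization by imposing invariance under renaming on the architecture. Here that invariance follows from random initialization.

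The closest earlier theorem is that of Boix-Adserà et al. (2024). The idea of reducing template learning to the nonsingularity of a Gram matrix indexed by templates is theirs. They prove nonsingularity for a one-layer transformer with a cosine activation and almost all hyperparameters. Their learner has infinite width and frozen hidden weights, and their bound requires every substituted letter to be rare in the data. Theorem 4 concerns finite networks with all weights trained, allows arbitrary frequencies, and holds for all test words at once. Theorems 1 and 2 supply converses that remain valid under feature learning.

For simple recurrent networks, Alemohammad et al. (2021) showed that the limiting tangent kernel is insensitive to weight sharing. Theorem 2 establishes a related insensitivity at finite width and uniformly over trained weights.

Our results have limitations. The length $T$ is fixed, and the constants are not explicit. Theorem 4 starts from zero output weights and needs $\gamma$ to be small, though not vanishing with the width. Convergence for large $\gamma$ remains open. We treat ratings only, and say nothing about producing a novel letter at an untrained output unit.

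Finally, novel letters must keep well separated columns. By Lemma 1, the gap between the scores of $\mathsf{YY}$ and $\mathsf{YZ}$ is at most $\Lambda|\alpha|\,|C_{\mathsf Y}-C_{\mathsf Z}|/\sqrt n$. This may explain the failure of the LSTMs in the experiments of Brugiapaglia et al. (2022), which used $\sigma_C=0.05$ and a small alphabet. It also agrees with the harm that collapsing embeddings cause in transformers (Lazić et al., 2026). Finding the number of letters needed for realistic variances and word lengths is a natural next problem.

## Appendix

We prove the estimate used in Lemma 2. Here $U$ is $n\times n$. Let each of $U^{(1)},\dots,U^{(k)}$ denote either $U$ or $U^\top$, with the two choices occurring a *different* number of times. For a vector $d$ and diagonal matrices $S_j$, put
$$
P(U)=\operatorname{tr}\big(\operatorname{diag}(d)\,U^{(1)}S_1U^{(2)}\cdots S_{k-1}U^{(k)}\big).
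$$

**Lemma 3.** *For all $k$ and $R\ge R_0$ there is a constant $A$ such that, with probability at least $1-e^{-n}$,*
$$
|P(U)|\le A\,(1+\|U-U_0\|_F)
$$
*for all $\|U\|_{\rm op}\le R$, all $|d|\le1$, and all $S_j$ with entries in $[-1,1]$.*

*Proof.* Since $\|\operatorname{diag}(d)\|_F\le1$, changing one factor at a time gives
$$
|P(U)-P(U')|\le kR^{k-1}\|U-U'\|_F \tag{13}
$$
on the operator-norm ball of radius $R$. It therefore suffices to bound $P(U_0)$ on the event $\|U_0\|_{\rm op}\le R_0$.

*The mean.* Fix $d$ and the $S_j$. Expand the trace as a sum over closed walks of length $k$. Each step reads an entry of $U_0$, forwards or backwards, and all coefficients have absolute value at most $1$. The mean is zero for odd $k$. For even $k$, Wick's formula writes it as a sum over pairings of the steps.

A pairing identifies indices and produces a connected multigraph with $k/2$ edges, each traversed twice. This graph has at most $k/2+1$ vertices, with equality only for a tree. A closed walk on a tree crosses each edge equally often in each direction. The factors $U$ and $U^\top$ would then occur equally often, which is excluded.

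So there are at most $k/2$ free indices, and each pairing contributes at most $n^{k/2}(\sigma_U^2/n)^{k/2}$ in absolute value. Hence $\mathbb EP(U_0)=O(1)$.

*Concentration.* Let $\Pi$ be the nearest-point projection, in Frobenius norm, onto the convex set $\{\|U\|_{\rm op}\le R_0\}$. We have $|P(U)|\le\sqrt n\,\|U\|_{\rm op}^k$, and the moments of $\|U_0\|_{\rm op}$ are bounded in $n$. By the Cauchy–Schwarz inequality,
$$
\mathbb E|P(\Pi U_0)-P(U_0)|\le2\sqrt n\,\big(\mathbb E\|U_0\|_{\rm op}^{2k}\big)^{1/2}e^{-n}=O(1).
$$
By (13), $P\circ\Pi$ is globally Lipschitz with a bounded constant. Gaussian concentration gives constants $A_0,c_0>0$ such that
$$
\Pr\big(|P(\Pi U_0)|>A_0+s\big)\le2e^{-c_0ns^2}.
$$

*Uniformity.* Choose $1/(2k)$-nets for $d$ in the Euclidean unit ball and for each $S_j$ in the unit ball of the maximum norm. Each net has at most $(1+4k)^n$ points. For a large constant $s$, with probability at least $1-e^{-2n}$, the bound $A_0+s$ holds on the product of these nets.

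The expression $P$ is linear in each of its $k$ arguments $d,S_1,\dots,S_{k-1}$. Its supremum in absolute value is therefore at most twice its maximum on the nets. Finally, $\Pi U_0=U_0$ except with probability $e^{-2n}$, and $2e^{-2n}\le e^{-n}$. ∎
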